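# Sharp Limits on Solving the Riccati PDE of a Heated Rod via Open Loop Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove two sharp results about the iteration by which Krener solves the Riccati PDE of a boundary controlled rod. The first is its exact threshold. For a bounded pointwise state weight $Q(x)\ge0$ and control weight $R$, the optimal gain attracts the iteration if $q=R^{-1}\int_0^1Q\,dx<3$ and does not if $q>3$. For constant $Q$, the iteration converges from Krener's first guess when $q\le3$ and fails for all but countably many $q>3$. The second result concerns a uniformly weighted rod with $m$ actuators of arbitrary shape, where $q$ becomes the squared steady state gain. The best bound on $q$ that guarantees convergence from zero is $3$ for one actuator and is asymptotic to $2\pi^2/\log m$ as $m\to\infty$.

## I. Introduction

In 2020 Krener [1] reduced the Linear Quadratic Regulator for a rod heated at one end to an elliptic equation, the Riccati PDE, and used its solution to start Al'brekht's method [2] for a reaction diffusion system. He solved the Riccati PDE by an iteration in which only the open loop Lyapunov operator is inverted. That operator is diagonal in the open loop eigenfunctions, so a step requires no linear solve. He interpreted the scheme as a variation of policy iteration and argued that its costs decrease.

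Here we determine how far this iteration can be taken. Its costs do not decrease, they oscillate. It nevertheless converges for the weights $Q=R=1$ of [1], with ratio exactly $\sqrt2-1$, and it continues to converge until $R$ is lowered past $1/3$. In Section Two we find a scalar quadratic map inside the iteration. In Section Three we show that this map decides local convergence for every bounded pointwise weight with $q\ne3$. In Section Four we show that, for a class of weights including the constants and for $q\le4$, it gives the error exactly. Section Five finds the same threshold, for that class, at every degree of Al'brekht's method. In Section Six we prove convergence with $m$ actuators up to $(2\pi^2-o(1))/\log m$, and in Section Seven we construct an example showing that $2\pi^2$ cannot be increased.

Several of our tools have a history. True policy iteration inverts the closed loop Lyapunov operator, see Kleinman [3] and, in infinite dimensions, Reis [4]. The link between Riccati equations and radiative transfer is classical [5]. Our equation (5) iterates the nonlinear factorization equation of [6], and (6) is a form of Kalman's identity [7]. In Section Four the scheme becomes the direct iteration for Chandrasekhar's $H$-equation [8] with the negative albedo $-q$. The convergence theorems that we know for that iteration [9], [10] do not go beyond albedo of modulus one, which here means $q\le1$. Normalizing an iterate by its known integral is an idea used in [11], and products like (10) are familiar for hitting times [12]. The last two sections draw on the theory of triangular truncation [13], [14], whose norm grows logarithmically with the dimension [15]. We have not found either threshold in the literature.

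## II. The Open Loop Iteration for a Heated Rod

The temperature $z(x,t)$, $0\le x\le1$, satisfies
$$
z_t=z_{xx},\qquad z_x(0,t)=0,\qquad z_x(1,t)=\beta\,(u(t)-z(1,t)) \tag{1}
$$
with $\beta>0$. The cost is
$$
\int_0^\infty\Big(\int_0^1Q(x)z^2(x,t)\,dx+Ru^2(t)\Big)dt, \tag{2}
$$
where $R>0$ and $Q\ge0$ is bounded and measurable. We put
$$
q=\frac1R\int_0^1Q(x)\,dx,\qquad r=\sqrt{1+q}-1,
$$
and assume $q>0$. Note that $r<1$ exactly when $q<3$. After dividing the cost by $R$ we may take $R=1$. The norm and inner product of $L^2(0,1)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_1$ is the norm of $L^1(0,\infty)$.

Let $A=-d^2/dx^2$ with the boundary conditions (1) for $u=0$. Its eigenvalues are $a_n=\nu_n^2$, $n\ge0$, where $\nu_n\in(n\pi,(n+\frac12)\pi)$ solves $\nu\tan\nu=\beta$. The orthonormal eigenfunctions $\phi_n$ are positive multiples of $(-1)^n\cos\nu_nx$, and $|\phi_n|\le\sqrt2$. Set
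$$
b_n=\beta\phi_n(1),\qquad e_n=\int_0^1\phi_n\,dx=b_n/a_n .
$$
The $b_n$ lie between two positive constants. In this basis the dynamics is $\dot z_n=-a_nz_n+b_nu$, and the iteration of [1] is
$$
(a_n+a_j)P^{(k+1)}_{nj}=Q_{nj}-K^{(k)}_nK^{(k)}_j,\qquad K^{(k)}_n=\sum_jP^{(k)}_{nj}b_j. \tag{3}
$$
Its fixed points solve the Riccati PDE. Our sign convention for the feedback is $u=-\langle K,z\rangle$. We say that the iteration *converges* if the gains $K^{(k)}$ converge in $L^2(0,1)$. Then $P^{(k)}$ converges in operator norm. A superscript $+$ denotes the next iterate.

**Three forms of the iteration.** The impulse response of the rod is
$$
g(\cdot,t)=\sum_nb_ne^{-a_nt}\phi_n=-\frac{d}{dt}e^{-tA}1 .
$$
Its norm is $O(t^{-1/4})$ near zero and decays exponentially, so it is integrable. To a gain $K\in L^2(0,1)$ we attach
$$
l(t)=\langle K,g(\cdot,t)\rangle,\qquad L(s)=\int_0^\infty e^{-st}l(t)\,dt=\sum_j\frac{K_jb_j}{s+a_j},\qquad y=L(0)=\int_0^1K\,dx .
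$$
Let $F=\int_0^\infty e^{-tA}Qg(\cdot,t)\,dt$, the gain that follows the zero gain. Since $P^+=\int_0^\infty e^{-tA}(Q-K\otimes K)e^{-tA}dt$, we have $K^+=F-\int_0^\infty l(t)e^{-tA}K\,dt$, that is,
$$
K_n^+=F_n-K_nL(a_n). \tag{4}
$$
Pairing with $g$ gives
$$
l^+=f-l\diamond l,\qquad (l\diamond\tilde l)(t)=\int_0^\infty l(t+s)\tilde l(s)\,ds, \tag{5}
$$
where $f(t)=\langle F,g(\cdot,t)\rangle$. With $\Phi(\omega)=2\int_0^\infty f(t)\cos\omega t\,dt$, the cosine transform of (5) is
$$
2\operatorname{Re}L^+(i\omega)=\Phi(\omega)-|L(i\omega)|^2. \tag{6}
$$
Now
$$
\Phi(0)=2\langle F,1\rangle=-\int_0^\infty\frac d{dt}\langle Qe^{-tA}1,e^{-tA}1\rangle\,dt=q .
$$
So the integrals of the gains obey a closed recursion,
$$
y_{k+1}=\tfrac12\,(q-y_k^2). \tag{7}
$$

**The scalar recursion.** The fixed points of (7) are $r$ and $-2-r$, with multipliers $-r$ and $2+r$. If $q>3$ both repel, and then $y_k$ converges only if it is eventually constant. This happens for only countably many $y_0$.

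If $q\le4$, the map (7) is strictly decreasing from $[0,q/2]$ into itself. Let $y_0\ne r$ lie in this interval. Then $y_k\neq r$ for all $k$, and the even and odd subsequences are monotone. A point of period two satisfies $(y-1)^2=q-3$. Hence $y_k\to r$ if $q\le3$, while $y_k$ approaches the cycle $1\pm\sqrt{q-3}$ if $3<q\le4$. More precisely, for some $c>0$,
$$
|y_k-r|\sim c\,r^k\quad(q<3),\qquad |y_k-r|\sim\sqrt{2/k}\quad(q=3). \tag{8}
$$
The first relation follows from $y_{k+1}-r=-\frac12(y_k+r)(y_k-r)$. For the second, two steps take $\eta=y-1$ to $\eta-\eta^3/2-\eta^4/8$, and so they add $1+o(1)$ to $\eta^{-2}$.

**Recognizing the optimal gain.** Suppose that $K$ is a fixed point and $u\in L^2(0,\infty)$. Differentiate $\sum_{n,j\le N}P_{nj}z_nz_j$ along the trajectory, integrate in time and let $N\to\infty$. The limit is justified because $z\in L^2(0,\infty;L^2)$ and, by dominated convergence, $P\sum_{j\le N}b_j\phi_j\to K$ in $L^2$. As in [1], the cost becomes
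$$
\langle Pz^0,z^0\rangle+\int_0^\infty(u+\langle K,z\rangle)^2dt .
$$
The square vanishes when $u+l*u=-\langle K,e^{-tA}z^0\rangle$. This has a solution in $L^2(0,\infty)$ if $1+L$ has no zero in $\operatorname{Re}s\ge0$. So *a fixed point with this property is the optimal gain*, which we call $K^*$.

Next suppose that $q\le3$ and that $l^{(k)}\to l^*$ in $L^1$, where $l^*\ge0$ has integral $r$ and transform $L^*$. Put $\bar K_n=F_n/(1+L^*(a_n))$ and choose $\theta$ with $L^*(a_0)<\theta<r$. For large $k$ we have $\sup_n|L^{(k)}(a_n)|\le\theta$, and (4) gives
$$
\|K^{(k+1)}-\bar K\|\le\theta\,\|K^{(k)}-\bar K\|+\|F\|\,\|l^{(k)}-l^*\|_1 . \tag{9}
$$
Thus the gains converge to the fixed point $\bar K$, whose transform is $L^*$. We have $L^*(0)>0$, and $|L^*(s)|<1$ elsewhere in $\operatorname{Re}s\ge0$. Therefore $\bar K=K^*$. By (9), an error $O(r^k)$ in $l$ gives an error $O(r^k)$ in $K$.

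## III. Arbitrary Pointwise Weights

We first show that $f$ is nonnegative and nonincreasing. By the maximum principle $e^{-tA}1$ is nonincreasing in $t$, so $g(x,\cdot)$ is a probability density. In particular $\|l\|_1\le\int_0^1|K|\,dx$. Solving (1) by Laplace transform and using Hadamard's factorization, we find
$$
\hat g(x,s)=\frac{\beta\cosh(x\sqrt s)}{\sqrt s\sinh\sqrt s+\beta\cosh\sqrt s}=\prod_{n\ge0}\frac{1+s/c_n}{1+s/a_n} \tag{10}
$$
for $0<x\le1$, where $c_n=((n+\frac12)\pi/x)^2>a_n$.

The even function $f_x(t)=\int_0^\infty g(x,s)g(x,s+|t|)\,ds$ is a probability density. With $p_n=a_n^2/c_n^2$, its Fourier transform is
$$
|\hat g(x,i\omega)|^2=\prod_n\Big(p_n+\frac{1-p_n}{1+\omega^2/a_n^2}\Big)=\mathbb E\exp\Big(-\omega^2\sum_nV_n\Big).
$$
Here the $V_n$ are independent, and $V_n$ is zero with probability $p_n$ and is otherwise exponential with mean $a_n^{-2}$. So $f_x$ is a mixture of centered Gaussian densities and is nonincreasing for $t>0$. Since $f(t)=\int_0^1Q(x)f_x(t)\,dx$, the claim follows.

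Splitting a quadrant along its diagonal shows that $\|l\diamond\tilde l+\tilde l\diamond l\|_1\le\|l\|_1\|\tilde l\|_1$. By polarization,
$$
\|l^+-\tilde l^+\|_1\le\tfrac12\|l+\tilde l\|_1\,\|l-\tilde l\|_1. \tag{11}
$$
Let $q<3$ and consider the closed set
$$
\mathcal S=\Big\{l\in L^1:\ 0\le l\le f,\ \int_0^\infty l\,dt=r\Big\}.
$$
It contains $(2r/q)f$. If $l\in\mathcal S$, then $0\le l\diamond l\le rf$ because $f$ is nonincreasing. Together with (7) this shows that $l^+\in\mathcal S$. By (11) the iteration contracts $\mathcal S$ with constant $r$, so it has a fixed point $l^*\in\mathcal S$.

For any $l\in L^1$, (11) now gives
$$
\|l^+-l^*\|_1\le\big(r+\tfrac12\|l-l^*\|_1\big)\|l-l^*\|_1 .
$$
Hence the error is $O(r^k)$ whenever it starts below $2(1-r)$.

Finally, if $q\le2$ then $\int f\le1$. The whole order interval $0\le l\le f$ is then invariant, and (5) reverses order on it. The iterates from zero lie alternately below and above $l^*$, so $\|l^{(k)}-l^*\|_1=|y_k-r|$.

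Combining these facts with Section Two and the inequality $\|K^{(k)}-K^*\|\ge|y_k-r|$, we obtain the following.

**Theorem 1.** *Let $\beta>0$ and let $Q(x)\ge0$ be bounded.*

*If $0<q<3$, the iteration converges to the optimal gain with error $O(r^k)$ from $K^{(0)}=(2r/q)F$ and from every $K^{(0)}\in L^2$ with $\int_0^1|K^{(0)}-K^*|\,dx<2(1-r)$. If $q\le2$ it also does so from zero. The ratio $r$ cannot be lowered on any neighborhood of $K^*$.*

*If $q>3$, the first guesses from which the iteration converges lie in countably many hyperplanes $\int_0^1K^{(0)}dx=\mathrm{const}$.*

## IV. Convergence from the Zero and Diagonal Guesses

The neighborhood in Theorem 1 shrinks as $q\to3$. We now prove convergence from fixed first guesses up to and including $q=3$. We assume that
$$
Q(x_1)\le5\,Q(x_2)\quad\text{whenever }x_1\le x_2. \tag{12}
$$
This covers every nondecreasing weight and every weight whose values differ by a factor of at most five.

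We use (12) only to get $F_n\ge0$. Since $F_n=\int_0^1Q\phi_n\,\hat g(x,a_n)\,dx$, it is a positive multiple of
$$
\int_0^{\nu_n}Q(\xi/\nu_n)\,(-1)^n\cos\xi\cosh\xi\,d\xi .
$$
For $n=0$ the integrand is nonnegative. For $n\ge1$ the function $(-1)^n\cos\xi\cosh\xi$ is nonnegative on $[(n-\frac12)\pi,\nu_n]$. Using the antiderivative $\frac12(\sin\xi\cosh\xi+\cos\xi\sinh\xi)$ of $\cos\xi\cosh\xi$, its integral there is at least
$$
\tfrac12\big(\sinh n\pi+\cosh(n-\tfrac12)\pi\big)\ge\tfrac12(1+e^{-\pi/2})\sinh n\pi .
$$
Its negative lobes all lie to the left and have total area at most
$$
\tfrac12\sum_{j=1}^n\cosh(j-\tfrac12)\pi=\frac{\sinh n\pi}{4\sinh(\pi/2)} .
$$
The ratio of these bounds is $2(1+e^{-\pi/2})\sinh(\pi/2)>5$, so $F_n\ge0$.

Put $w_n=F_ne_n\ge0$, so that $\sum w_n=q/2$. For gains of the form $K_n=F_nH_n$ with $H$ bounded, (4) becomes
$$
H_n^+=1-H_nL_H(a_n),\qquad L_H(s)=\sum_jw_jH_j\frac{a_j}{s+a_j}. \tag{13}
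$$

For every $q$ this has a positive fixed point. Indeed, the map $H_n\mapsto1/(1+L_H(a_n))$ preserves the set $2/(2+q)\le H_n\le1$. In the coordinates $\log H_n$ its derivative has absolute row sums $L_H(a_n)/(1+L_H(a_n))\le q/(2+q)$, so it is a contraction in the supremum norm. Its fixed point $H^*$ satisfies $\operatorname{Re}L_{H^*}\ge0$ in the right half plane. Hence $K_n^*=F_nH_n^*\ge0$ is the optimal gain, and $L_{H^*}(0)=r$ by (7). This reciprocal iteration is classical in radiative transfer. It converges for all $q$, so the threshold is a property of (3) and not of the regulator.

The iterates of (13) need not stay positive, so we track a weaker property. Call a bounded sequence $H$

- *lower* if $H\le H^*$ and $L_H(a_n)\ge0$ for all $n$;
- *upper* if $H\ge H^*$ and $2\operatorname{Re}L_H(i\omega)\le\Phi(\omega)$ for all real $\omega$.

We claim that for $q\le4$ the iteration exchanges these two classes. From (13),
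$$
H_n^+-H_n^*=-(H_n-H_n^*)\,L_H(a_n)-H_n^*\,L_{H-H^*}(a_n). \tag{14}
$$
If $H$ is lower, (14) gives $H^+\ge H^*$, and then (6) shows that $H^+$ is upper.

If $H$ is upper it is positive, so (14) gives $H^+\le H^*$. By the Cauchy–Schwarz inequality,
$$
|L_H(i\omega)|^2\le\Big(\sum_jw_jH_j\Big)\Big(\sum_j\frac{w_jH_ja_j^2}{a_j^2+\omega^2}\Big)=L_H(0)\operatorname{Re}L_H(i\omega)\le\frac q4\,\Phi(\omega).
$$
Here $\Phi\ge0$ because $w_j\ge0$. Since $q\le4$, (6) shows that $\operatorname{Re}L_{H^+}\ge0$ on the imaginary axis. The function $L_{H^+}$ is bounded and analytic in the right half plane, so Poisson's formula gives $L_{H^+}(a_n)\ge0$. Thus $H^+$ is lower, and the claim is proved.

The zero guess is lower. For constant $Q$, Krener's first guess is the diagonal matrix with $2a_nP_{nn}+b_n^2P_{nn}^2=q$ and $P_{nn}>0$. In this case $F_n=qe_n/2$, and the guess reads $H_n(1+w_nH_n/2)=1$. Dropping the terms $j\ne n$ from the equation for $H^*$ gives $H^*_n(1+w_nH^*_n/2)<1$. So $H_n^*<H_n<1$, and this guess is upper.

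From either guess, when $q\le4$, the difference
$$
l^{(k)}-l^*=\sum_jw_j(H_j^{(k)}-H_j^*)\,a_je^{-a_jt}
$$
has coefficients of one sign, so its $L^1$ norm is $|y_k-r|$. Also $y_0\in[0,q/2]$ and $y_0\ne r$, so Section Two applies.

Now let $R$ vary with $Q$ and $\beta$ fixed. The two starting values are $y_0=0$ and $y_0=\sum_n(\sqrt{1+qe_n^2}-1)$. Both are analytic in $q>0$. Each $y_{k+1}-y_k$ is therefore analytic. It does not vanish for $q\le4$, so it has countably many zeros at most. We have proved the following.

**Theorem 2.** *Let $\beta>0$ and let the bounded weight $Q\ge0$ satisfy (12). Start from zero or, if $Q$ is constant, from Krener's diagonal guess. For $0<q\le4$ the Fourier coefficients of $K^{(k)}-K^*$ have a common sign that alternates with $k$, and*
$$
\sum_ne_n\,|K_n^{(k)}-K_n^*|=|y_k-r| .
$$
*If $q\le3$ the iteration converges to the optimal gain, and this error obeys (8). It does not converge if $3<q\le4$. As $R$ varies, it converges for at most countably many $q>4$.*

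For $Q=R=1$ all $H_n^{(k)}$ obtained from the diagonal guess lie in $(0,1)$, and the alternation in (14) is strict. By (3) the approximate cost $P_{00}^{(k)}$ of the initial state $\phi_0$ therefore oscillates about its limit. For $Q=1$ and the zero guess, the integrals of the gains are as follows.

| $R$ | $y_0,y_1,y_2,y_3$ | Behavior |
|---|---|---|
| $1$ | $0,\ 1/2,\ 3/8,\ 55/128$ | tends to $\sqrt2-1$ |
| $1/4$ | $0,\ 2,\ 0,\ 2$ | periodic |
| $1/10$ | $0,\ 5,\ -15/2,\ -185/8$ | tends to $-\infty$ |

## V. The Higher Degree Terms of Al'brekht's Method

We keep (12) and add the reaction term $\alpha z^2$ to (1). For $\mathbf n=(n_1,\dots,n_d)$ write $a_{\mathbf n}=\sum_\mu a_{n_\mu}$ and $e_{\mathbf n}=\prod_\mu e_{n_\mu}$. Al'brekht's equation for the kernel of degree $d\ge3$ is
$$
a_{\mathbf n}P_{\mathbf n}=S_{\mathbf n}-\sum_{\mu=1}^dK^*_{n_\mu}\sum_jb_jP_{n_1,\dots,j,\dots,n_d}, \tag{15}
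$$
with $j$ in place $\mu$. The source $S$ is a symmetrized linear combination of two kinds of terms formed from kernels of lower degree. One is $\sum_jP_{j,n_3,\dots,n_d}\int_0^1\phi_j\phi_{n_1}\phi_{n_2}dx$. The other is a product of two traces $\sum_jb_jP_{j,\dots}$.

No solver for (15) is prescribed in [1]. The analogue of (3) evaluates the right side at the previous iterate. To study it, put
$$
\sigma(P)=\sum_{\mathbf n}a_{\mathbf n}e_{\mathbf n}P_{\mathbf n}
$$
and use the norm $\sigma(|P|)$. The quadratic kernel has finite norm, by (3) and $\sum e_n<\infty$. If the lower kernels have finite norm, then $\sum e_{\mathbf n}|S_{\mathbf n}|<\infty$. This holds because the triple integrals are bounded and $a_je_j=b_j$ is bounded below.

Let $\mathcal E$ be the linear part of the iteration. Since $\sum K_n^*e_n=r$ and $b_j=a_je_j$,
$$
\sigma(\mathcal EP)=-r\sum_{\mu=1}^d\sum_{\mathbf n}a_{n_\mu}e_{\mathbf n}P_{\mathbf n}=-r\,\sigma(P).
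$$
Since $K_n^*\ge0$, the same computation gives $\sigma(|\mathcal EP|)\le r\,\sigma(|P|)$, with equality for $P\ge0$. Applying these relations to the differences of successive iterates proves the next result.

**Theorem 3.** *Assume (12). If $q<3$, then at every degree $d\ge3$ the open loop iteration for (15) is a contraction in the norm $\sigma(|P|)$, with constant exactly $r$. If $q\ge3$, then for any source with $\sum e_{\mathbf n}|S_{\mathbf n}|<\infty$, the first guesses from which it converges in this norm lie in one hyperplane.*

## VI. A Rod with Many Actuators

Fix $\beta$ and consider the dynamics
$$
\dot z_n=-a_nz_n+\sum_{\mu=1}^mb_{n\mu}u_\mu
$$
with bounded real $b_{n\mu}$. This includes boundary, point and distributed actuators. The cost is $\int_0^\infty(\|z\|^2+|u|^2)\,dt$, any positive definite control weight having been absorbed into the actuators. The operator $E$ with entries $b_{n\mu}/a_n$ takes a constant control to its steady temperature. For the rod of Section Two with $Q=1$ we have $\|E\|^2=1/R=q$.

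Let $q_m$ be the supremum of the numbers $q$ such that the iteration from zero converges to the optimal gain for all $m$ actuators with $\|E\|^2\le q$.

For $m=1$ the iteration is (13) with $w_n=E_n^2/2\ge0$. The arguments of Sections Two and Four apply with $E$ in place of the function $1$. So $q_1=3$.

For general $m$ put $Y=AP$ and $C=EE'$, where the prime denotes the adjoint. The gain is $K=E'Y$, and the iteration is
$$
Y^+=\tfrac12I-\mathcal T(Y'CY),\qquad(\mathcal TX)_{nj}=\frac{a_n}{a_n+a_j}X_{nj}, \tag{16}
$$
with $Y^{(0)}=0$ and $Y^{(1)}=I/2$. The map $\mathcal T$ does not increase the Hilbert–Schmidt norm $\|\cdot\|_{HS}$. For Hermitian $X$ write $\mathcal TX=\frac12X+i\mathcal GX$. Then $\mathcal GX$ is Hermitian and $\operatorname{tr}(Z\,\mathcal GX)=-\operatorname{tr}(X\,\mathcal GZ)$.

**A trace inequality.** We show that if $0\le X\le I$ and $0\le Z\le I$ have ranks at most $p$ and $j$, then
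$$
|\operatorname{tr}(X\,\mathcal GZ)|\le j\Big(1+\frac1{2\pi}\log_+\frac pj\Big). \tag{17}
$$
Compression to finitely many modes preserves the hypotheses, so it suffices to treat matrices.

Give mode $n$ an independent exponential time of rate $a_n$. Mode $n$ precedes a different mode $n'$ with probability $a_n/(a_n+a_{n'})$. So $\mathcal T$ is an average, over orderings of the modes, of the map $\mathcal T_0$ that keeps the entries above the diagonal, halves the diagonal and deletes the rest. It is enough to prove (17) for $\mathcal T_0$.

Let $G=\mathcal GZ$. Take $\lambda>0$ outside the spectrum of $G$, and let $N(\lambda)$ count the eigenvalues of $G$ above $\lambda$. For $\varepsilon>0$ and $\tilde Z\ge0$, the eigenvalues of
$$
(\lambda+i\varepsilon)I-G+i\tilde Z/2
$$
lie in the upper half plane. The sum of their arguments, taken in $(0,\pi)$, is a continuous argument of the determinant.

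Move $\tilde Z$ from $0$ to $Z$ along at most $j$ segments, each in a positive direction of rank one. On each segment the determinant is affine and nonzero, so its argument changes by less than $\pi$. As $\varepsilon\to0$ the initial sum tends to $\pi N(\lambda)$. At the end, $-G+iZ/2=i\mathcal T_0Z$ is triangular, so the final sum tends to $\sum_n\arctan(Z_{nn}/2\lambda)\le j/2\lambda$. Hence
$$
N(\lambda)\le j+\frac j{2\pi\lambda}.
$$

For $n>j$ the $n$th largest eigenvalue of $G$ is therefore at most $j/(2\pi(n-j))$. The positive parts of the first $2j$ eigenvalues sum to at most $\sqrt{2j}\,\|G\|_{HS}\le j$. The trace $\operatorname{tr}(XG)$ is at most the sum of the positive parts of the first $p$ eigenvalues, which gives the upper bound in (17). Reversing the ordering changes the sign of $G$ and gives the lower bound.

**A bound on the iterates.** Let $X=Y'CY$ have eigenvalues $x_1\ge\dots\ge x_m\ge x_{m+1}=0$. Because $X$ is real, the nonzero eigenvalues of $\mathcal GX$ come in pairs $\pm\lambda_j$. We list them as $\lambda_1\ge\lambda_2\ge\dots$, padded with zeros.

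Write $X=\sum_p(x_p-x_{p+1})\Pi_p$ with projections $\Pi_p$ of rank $p$. If $\lambda_j>0$, let $Z$ project onto the eigenvectors of $\lambda_1,\dots,\lambda_j$. Then (17) and summation by parts give
$$
\lambda_j\le x_1+\frac1{2\pi}\sum_{p=j+1}^mx_p\log\frac p{p-1}. \tag{18}
$$
The operator $Y^+$ is within $x_1/2$ of the normal operator $\frac12I-i\mathcal GX$. So if $\|E\|^2\le q$, the minimax principle gives
$$
x_p^+\le q\Big(\sqrt{\tfrac14+\lambda_{\lceil p/2\rceil}^2}+\frac{x_1}2\Big)^2. \tag{19}
$$

Fix $0<\varepsilon<1$ and set
$$
q=\frac{2\pi^2(1-\varepsilon)}{\log m},\qquad\theta(t)=\frac{(1+\varepsilon)q}{4\pi}\log\frac mt\quad(1\le t\le m).
$$
Then $0\le\theta(t)\le(1-\varepsilon^2)\pi/2$. We claim that for large $m$ every iterate satisfies
$$
x_p\le\tfrac14(1+\varepsilon)\,q\sec^2\theta(p),\qquad1\le p\le m. \tag{20}
$$
This holds for $Y=0$. Assume it for one iterate. With constants depending only on $\varepsilon$, (18) yields
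$$
\lambda_j\le O(q)+\frac{(1+\varepsilon)q}{8\pi}\int_j^m\sec^2\theta(t)\,\frac{dt}t=O(q)+\tfrac12\tan\theta(j).
$$
Since $\theta(\lceil p/2\rceil)=\theta(p)+O(q)$, (19) gives $x_p^+\le\frac14(1+O(q))\,q\sec^2\theta(p)$. For large $m$ this proves (20) for the next iterate.

The same estimates bound all $\|Y^{(k)}\|$ by a constant $c_\varepsilon$. Thus for $k\ge1$,
$$
\|Y^{(k+2)}-Y^{(k+1)}\|_{HS}\le2c_\varepsilon q\,\|Y^{(k+1)}-Y^{(k)}\|_{HS},
$$
and $2c_\varepsilon q<1$ for large $m$. So the iteration converges. The loop transfer matrix of the limit is $L(s)=E'YA(s+A)^{-1}E$. Its norm is at most $c_\varepsilon q<1$ in $\operatorname{Re}s\ge0$, so completing the square as in Section Two shows that the limit is optimal. Therefore
$$
\liminf_{m\to\infty}q_m\log m\ge2\pi^2. \tag{21}
$$

## VII. Example

We now construct distributed actuators for which the gains tend to infinity just beyond the bound (21).

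**Reduction to triangular matrices.** Put $W=E'YE$. By (16),
$$
W^++(W^+)'=E'E-W'W .
$$
If $\|E\|\le1$, it follows that $\|W^+\|\ge(\|W\|^2-1)/2$. Once $\|W^{(k)}\|>3$, each step multiplies this norm by at least $4/3$, and the gains tend to infinity.

Take actuators in the span of $2N$ eigenfunctions, listed in order of decreasing eigenvalue. Then (16) reduces to this span. The ratios of successive eigenvalues can be made as large as we wish, which makes $\mathcal T$ as close as we wish to $\mathcal T_0$. By continuity it suffices to achieve $\|W^{(k)}\|>3$ at one step of the iteration with $\mathcal T_0$.

We may use complex $N\times N$ matrices. Replacing each entry by its real $2\times2$ block preserves products, adjoints and operator norms, and it commutes with $\mathcal T_0$ on Hermitian matrices. We let $N$ be the largest even integer with $2N\le m$ and set any remaining actuators to zero.

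**The actuators.** Fix $\pi/2<\rho_0<\rho_1$ and put
$$
h=\frac{\pi\rho_1}{\log N},\qquad q=4h .
$$
From now on $N$ is large, and $c$ denotes constants that depend only on $\rho_0$ and $\rho_1$.

Let $J$ be the $N\times N$ matrix with ones on the superdiagonal and zeros elsewhere. Let $U$ be $J$ with $-1$ added in the lower left corner. Then $U$ is unitary, $U^N=-I$, and its eigenvalues are $e^{i\vartheta}$ with $\vartheta=(2j-1)\pi/N$, $1\le j\le N$. None of them is $\pm1$. Define the normal matrix
$$
M=\frac{ih}2I+\frac h\pi\log\frac{I+U}{I-U}=\frac{ih}2I+\frac{2h}\pi\sum_{\substack{0<p<N\\p\text{ odd}}}\gamma_pU^p,\qquad\gamma_p=\sum_{j\ge0}\frac{(-1)^j}{p+jN}\in\Big(0,\frac1p\Big).
$$
For $0<\vartheta<\pi$ its eigenvalue is
$$
\frac h\pi\log\cot\frac\vartheta2+ih, \tag{22}
$$
and for $\pi<\vartheta<2\pi$ its eigenvalue is real. We take $C=4\operatorname{Im}M=-2i(M-M')$ and $E=C^{1/2}$. The eigenvalues of $C$ are $0$ and $q$, so $\|E\|^2=q\le1$.

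Let $M_0$ be the finite sum for $M$ with $J$ in place of $U$. It is upper triangular with diagonal $ih/2$. The matrix $U^p-J^p$ has $p$ nonzero entries, all of modulus one, and different $p$ use different diagonals. Hence
$$
\|M\|,\ \|M_0\|\le c,\qquad\|M-M_0\|_{HS}^2\le\frac{4h^2}{\pi^2}\sum_{p<N}\frac1p\le1. \tag{23}
$$

**A scalar model.** Let $D$ denote differentiation. Define real odd polynomials by $t_1=0$ and
$$
\frac{\sin hD}{h}\,t_{k+1}(\rho)=\big(1+it_k(\rho+ih)\big)\big(1-it_k(\rho-ih)\big). \tag{24}
$$
The right side is real and even, so $t_{k+1}$ is obtained by applying $hD/\sin hD$ to it and integrating from zero. The degree of $t_k$ is less than $2^{k-1}$. For real $\rho$ the left side of (24) is $h^{-1}\operatorname{Im}t_{k+1}(\rho+ih)$. So
$$
\operatorname{Im}t_{k+1}(\zeta)=\operatorname{Im}\zeta\;|1+it_k(\zeta)|^2
$$
whenever $\operatorname{Im}\zeta$ is $0$ or $h$, and in particular on the spectrum of $M$. The matrices $\tilde Y_k=\frac12(I+it_k(M))$ therefore satisfy
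$$
\tilde Y_{k+1}+\tilde Y_{k+1}'=I-\tilde Y_k'C\tilde Y_k. \tag{25}
$$

At $h=0$, (24) becomes Picard's iteration for the tangent,
$$
\tau_1=0,\qquad\tau_{k+1}(\rho)=\int_0^\rho(1+\tau_k^2(\xi))\,d\xi .
$$
The $\tau_k$ have nonnegative coefficients and increase to $\tan\rho$ on $[0,\pi/2)$, so $\tau_k(\pi/2)\to\infty$. Let $\delta=\min(1,\rho_0-\pi/2)$ and choose $k_0$ with $\delta\,\tau_{k_0}(\pi/2)\ge8$. Put
$$
\xi_j=\frac\pi2+\delta(1-2^{-j}),\qquad v_j=\delta\,2^{-j-2}\,\tau_{k_0+j}(\xi_j).
$$
Integration over $[\xi_j,\xi_{j+1}]$ alone gives $v_{j+1}\ge v_j^2$. Since $v_0\ge2$,
$$
\tau_k(\rho)\ge2^{\,2^{k-k_0}}\qquad(k\ge k_0,\ \rho\ge\rho_0). \tag{26}
$$

Let $\bar k$ be the least integer with $d=2^{\bar k}\ge\log^2(1/h)$. We compare $t_k$ with $\tau_k$ for $k\le\bar k$. For $\rho\in[\rho_0,\rho_1]$ give a polynomial with coefficients $\alpha_j$ the submultiplicative norm $\sum|\alpha_j|\rho^j$, written $\|\cdot\|_\rho$. On polynomials of degree at most $d$, the operator $D$ has norm at most $d$. So $e^{\pm ihD}$ and $hD/\sin hD$ are within $2hd$ of the identity. Integration from zero has norm at most $\rho_1$.

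For $2\le k<\bar k$ the numbers $T_k=\|\tau_k\|_\rho=\tau_k(\rho)$ satisfy
$$
T_k\ge1,\qquad T_k^2/d\le T_{k+1}\le2\rho_1T_k^2 .
$$
Put $\delta_k=\|t_k-\tau_k\|_\rho/T_k$, so that $\delta_2=0$. As long as $\delta_k\le1$, (24) gives $\|t_{k+1}-\tau_{k+1}\|_\rho\le c(\delta_k+hd)T_k^2$, and hence $\delta_{k+1}\le cd(\delta_k+hd)$. By induction, for $2\le k\le\bar k$,
$$
\delta_k\le hd\,(2cd)^{\bar k}=h\exp\big(O((\log\log(1/h))^2)\big)\to0 .
$$
Consequently $\|t_k\|_\rho\le c^d$ for $k\le\bar k$. Also, by (26), uniformly for $\rho\in[\rho_0,\rho_1]$,
$$
|t_{\bar k}(\rho+ih)|\ge\tfrac12\tau_{\bar k}(\rho)\ge h^{-2}. \tag{27}
$$

**Comparison with the iteration.** The matrix $\hat Y_k=\frac12(I+it_k(M_0))$ is upper triangular, and its diagonal is real because $t_k$ is real and odd. So $\mathcal T_0(\hat Y_k+\hat Y_k')=\hat Y_k$. By (23) we have $\|M^j-M_0^j\|_{HS}\le jc^{j-1}$. Hence there is $\Gamma=c^d\ge2$ such that
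$$
\|\tilde Y_k\|\le\Gamma,\qquad3\|\tilde Y_k-\hat Y_k\|_{HS}\le\Gamma\qquad(k\le\bar k).
$$
Applying $\mathcal T_0$ to (25) shows that $\tilde Y_k$ solves (16), with $\mathcal T_0$ for $\mathcal T$, up to a residual of Hilbert–Schmidt norm at most $\Gamma$. The errors $\varepsilon_k=\|Y^{(k)}-\tilde Y_k\|_{HS}$ thus satisfy
$$
\varepsilon_1=0,\qquad\varepsilon_{k+1}\le\varepsilon_k(2\Gamma+\varepsilon_k)+\Gamma .
$$
So $\varepsilon_{k+1}+\Gamma\le(\varepsilon_k+\Gamma)^2$. Since $d=O((\log\log N)^2)$, this gives $\varepsilon_{\bar k}\le\Gamma^d=N^{o(1)}$.

By (22), $M$ has $(1+o(1))N^{1-\rho_0/\rho_1}/\pi$ orthonormal eigenvectors with eigenvalues $\rho+ih$, $\rho_0\le\rho\le\rho_1$. This number exceeds $\varepsilon_{\bar k}^2$, so one of them, $v$, satisfies $\|(Y^{(\bar k)}-\tilde Y_{\bar k})v\|\le1$. Since $Ev=\sqrt q\,v$, (27) gives
$$
\|W^{(\bar k)}\|\ge q\,|\langle Y^{(\bar k)}v,v\rangle|\ge4h\Big(\frac{h^{-2}-1}2-1\Big)>3 .
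$$
So the gains tend to infinity, and $q_m\le4\pi\rho_1/\log N$ for all large $m$. Letting $\rho_1$ decrease to $\pi/2$ and recalling (21), we obtain our last result.

**Theorem 4.** *For the rod with any fixed $\beta>0$, uniform state weight and $m$ actuators with bounded Fourier coefficients,*
$$
q_1=3,\qquad\lim_{m\to\infty}q_m\log m=2\pi^2 .
$$
*For every $\varepsilon>0$ and all large $m$ there are $m$ smooth distributed actuators with $\|E\|^2\le(2\pi^2+\varepsilon)/\log m$ for which the gains computed from zero tend to infinity in norm.*

## VIII. Conclusion

We have shown that the open loop iteration for a rod with one boundary control and a bounded pointwise weight loses its stability at $q=3$, whatever the heat transfer coefficient. For the weights (12) we found its exact error up to this threshold, and the same threshold at every degree of Al'brekht's method. With many actuators no fixed bound on the steady state gain ensures convergence, and the best bound is asymptotic to $2\pi^2/\log m$.

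We have not decided whether the zero guess converges for $2<q\le3$ when (12) fails, nor computed $q_m$ for a fixed $m\ge2$. Our divergent example uses distributed actuators, and the threshold for point actuators alone may be larger.
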